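\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SL}{\texttt{SpectralLeader}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title{\SL{} Revisited: Regret Bounds by Dropping Cross Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the regret analysis of \SL, the online algorithm of Yu et al.\ for single topic models. We prove their two regret theorems by expanding the squared loss: every cross term has a negative coefficient, and the remaining terms add up to at most a harmonic sum. The same expansion applies to a uniform reservoir of size $m$, and bounds the $n$-step regret by $2 + \log m + n/m$ without a concentration inequality. Our bounds do not depend on the vocabulary size, and the harmonic sums that we obtain are attained.
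\end{abstract}

\section{Introduction}

A single topic model explains the words of a document by one hidden topic. Yu, Kveton, Wen, Bui, and Mengshoel \cite{yu} proposed \SL{} to learn such a model from a stream of documents in which the frequencies of the topics change over time. With exact moments, their algorithm predicts the average of the past word distributions. To save memory, it can restrict this average to a random reservoir of $m$ past steps.

Their guarantee consists of two theorems. For a vocabulary of $d$ words, Theorem~1 of \cite{yu} bounds the $n$-step regret of the full average by $4\sqrt{d^3}\log n$. Theorem~2 of \cite{yu} adds $4\sqrt{d^3}(\epsilon + \delta) n$ when the reservoir average is entrywise $\epsilon$-close to the full average with probability $1 - \delta$. The proofs use three lemmas: the optimality of the average, a be-the-leader induction, and a Lipschitz estimate. They also bound how far the average moves in one step. Hoeffding's inequality and a union bound then turn Theorem~2 into a guarantee in terms of $m$.

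We take a more direct route. After the first step, the regret is a linear combination of the inner products $\ip{P_r}{P_s}$ of the word distributions, and these all lie in $[0, 1]$. So it is enough to look at the coefficients. Those with $r \neq s$ are negative, because $1/t^2 \leq 1/(t-1) - 1/t$. We drop these terms and add up the rest.

This observation gives three results. First, it proves Theorem~1 of \cite{yu} with no lemmas. Second, Theorem~2 of \cite{yu} follows by factoring a difference of squares. Third, the guarantee in terms of $m$ needs no new argument, because the first proof also works for a uniform reservoir. All three bounds are stronger than the original ones.

\section{Related Work}

Predicting the past average is an instance of follow the leader, which has two standard analyses. The first combines the be-the-leader lemma \cite[Lemma 3.1]{cbl} with the stability of the average. This is the route of \cite{yu}. Luo et al.\ \cite{luo} give a short version for Lipschitz proper losses, which is already dimension-free for the squared loss.

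The second analysis is the shortest earlier one that we know. Foster and Hart \cite[Proposition 2]{fh} prove Welford's update formula for the variance \cite{welford} and unroll it. In our notation, and after the noise in the observations is subtracted, this gives $R(n) = \sum_{t=1}^n \|P_t - \bar{M}_{t-1}\|^2 / t \leq 2 + 2\log n$. Identities of this kind also appear in Azoury and Warmuth \cite{aw}, and for general proper losses in Fichtl et al.\ \cite{fichtl}. Our proof needs no auxiliary identity and never compares consecutive averages. In exchange, it relies on the inner products being nonnegative. For the full average, the saving over \cite{fh} is small, and the leading constant is halved. The saving is larger for the reservoir. Both standard analyses concern the exact average, and so need a separate bound on the sampling error. Ours does not.

Treating the regret under the squared loss as a quadratic function of the outcomes is familiar from minimax analyses \cite{tw,kmb}. Hazan and Kale \cite{hk} control a reservoir average in a regret analysis through its mean and variance, and we also use only its first two moments. We have not found the sign argument below, or the resulting exact worst-case bounds, in earlier work.

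\section{Online Learning for Topic Models}

We recall the setting of \cite{yu}. There are $K$ topics, each a distribution over $d$ words, and an arbitrary fixed sequence of $n$ priors over the topics. At time $t$, independently of the past, a topic is drawn from the $t$-th prior and three words are drawn independently from that topic. Let $X_t \in \{0, 1\}^{d \times d \times d}$ be the one-hot encoding of this triple, and let
\[
  P_t = \E[X_t]\,, \qquad \bar{M}_t = \frac{1}{t} \sum_{z=1}^t P_z\,.
\]
We omit the subscript $3$ that \cite{yu} attaches to third-order tensors. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_\infty$ for the largest absolute entry. A \emph{distribution} is a tensor with nonnegative entries that sum to $1$. The inner product of any two distributions lies in $[0, 1]$.

Before time $t$, the agent predicts a tensor $\hat{M}_{t-1}$. The loss and the regret are
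\[
  \ell_t(M) = \|X_t - M\|^2\,, \qquad
  R(n) = \sum_{t=1}^n \E\big[\ell_t(\hat{M}_{t-1}) - \ell_t(\bar{M}_n)\big]\,.
\]

Two conventions are left implicit in \cite{yu}. First, the empty average $\bar{M}_0$ is undefined, and we let it be any fixed distribution. Second, the bounds in their two theorems must be read for $n \geq 2$, since $R(1) = \|\bar{M}_0 - P_1\|^2$ can be positive while $\log 1 = 0$. All logarithms are natural.

\section{Algorithm \SL}

The algorithm keeps a reservoir $\cS_t \subseteq [t] = \{1, \dots, t\}$, whose randomness is independent of the documents. For $t \leq m$, it sets $\cS_t = [t]$. For $t > m$, the \emph{standard rule} lets $t$ replace a uniformly chosen member of the reservoir with probability $m/t$. This makes $\cS_t$ a uniformly random subset of $[t]$ of size $\min\{t, m\}$ \cite{vitter}, as the analysis in \cite{yu} assumes. The pseudocode in \cite{yu} has $m/(t-1)$ in place of $m/t$. We call this the \emph{shifted rule}, and we cover both.

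At each step, \SL{} recovers a topic model from the moments of the reservoir by whitening and tensor decomposition, and predicts the word distribution of that model. In the \emph{noise-free setting} of \cite{yu}, the moments and the decomposition are exact. The prediction $\hat{M}_t$ is then $\bar{M}_t$ without reservoir sampling, and
\[
  \tilde{M}_t = \frac{1}{|\cS_t|} \sum_{z \in \cS_t} P_z
\]
with it, where $\tilde{M}_0 = \bar{M}_0$. These equalities are hypotheses of the two theorems in \cite{yu}, so we need nothing else about the decomposition.

\section{Analysis}

Sections~\ref{sec:full} and~\ref{sec:reservoir} prove the two theorems of \cite{yu}, under the same numbers. Section~\ref{sec:reservoir} also bounds the regret in terms of $m$, and Section~\ref{sec:noisy} explains what carries over to noisy moments. The one lemma, in Section~\ref{sec:lemma}, serves only to accommodate the shifted rule. Theorems~\ref{thm:full} and~\ref{thm:close} do not use it.

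\subsection{Noise-Free Setting without Reservoir Sampling}
\label{sec:full}

\begin{theorem}
\label{thm:full}
Suppose that $\hat{M}_t = \bar{M}_t$ for $0 \leq t < n$. Then
\[
  R(n) \leq 2 + \sum_{t=1}^{n-1} \frac{1}{t}\,.
\]
In particular, $R(n) \leq 4\sqrt{d^3} \log n$ for $n \geq 2$.
\end{theorem}

\begin{proof}
We have $\ell_t(M) = 1 - 2\ip{X_t}{M} + \|M\|^2$. So the first loss is at most $2$, and the total expected loss of $\bar{M}_n$ is $n - n\|\bar{M}_n\|^2$. Since $X_s$ is independent of $\hat{M}_{s-1}$,
\begin{equation}
\label{eq:expand}
  R(n) \leq 1 + \sum_{t=1}^{n-1} \E\|\hat{M}_t\|^2
  - 2 \sum_{s=2}^{n} \ip{P_s}{\E\hat{M}_{s-1}} + n\|\bar{M}_n\|^2\,.
\end{equation}
Substitute the averages and multiply out. For $r < s$, the cross term $2\ip{P_r}{P_s} \geq 0$ has coefficient
\begin{equation}
\label{eq:sign}
  \sum_{t=s}^{n-1} \frac{1}{t^2} - \frac{1}{s-1} + \frac{1}{n}
  \;\leq\; \sum_{t=s}^{n-1} \frac{1}{t(t-1)} - \frac{1}{s-1} + \frac{1}{n}
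  \;=\; \frac{1}{n} - \frac{1}{n-1} \;<\; 0\,,
\end{equation}
so we may drop it. The remaining terms $\|P_z\|^2 \leq 1$ have total weight $1/t$ in $\|\hat{M}_t\|^2$ and total weight $1$ in $n\|\bar{M}_n\|^2$. This proves the first bound.

For $n, d \geq 2$, that bound is at most $3 + \log n \leq 6 \log n \leq 4\sqrt{d^3} \log n$. For $d = 1$, there is only one distribution and $R(n) = 0$. \qed
\end{proof}

\subsection{Noise-Free Setting with Reservoir Sampling}
\label{sec:reservoir}

The second theorem holds under either sampling rule.

\begin{theorem}
\label{thm:close}
Suppose that $\hat{M}_t = \tilde{M}_t$ for $0 \leq t < n$, and that
\[
  \Pr\big(\exists\, t < n : \|\tilde{M}_t - \bar{M}_t\|_\infty \geq \epsilon\big) \leq \delta
\]
for some $\epsilon, \delta \in [0, 1]$. Then $R(n) \leq 4(\epsilon + \delta) n + 3 + \log n$. For $n \geq 2$, we also have
\[
  R(n) \leq 4\sqrt{d^3} \epsilon n + 4\sqrt{d^3} \delta n + 4\sqrt{d^3} \log n\,.
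\]
\end{theorem}

\begin{proof}
For distributions $M$ and $M'$, the absolute entries of $M + M' - 2X_t$ sum to at most $4$. Therefore
\begin{equation}
\label{eq:squares}
  \ell_t(M) - \ell_t(M') = \ip{M - M'}{M + M' - 2X_t} \leq 4\|M - M'\|_\infty\,.
\end{equation}
The distance $\|\tilde{M}_t - \bar{M}_t\|_\infty$ never exceeds $1$, so its mean is at most $\epsilon + \delta$. Thus the regret exceeds that of the full average by at most $4(\epsilon + \delta) n$, and both claims follow from Theorem~\ref{thm:full}. \qed
\end{proof}

Both theorems of \cite{yu} are now proved. To choose the reservoir size, Yu et al.\ go on to estimate $\delta$ by concentration. For $m = \epsilon^{-2} \log(d^3 n)$, they obtain
\begin{equation}
\label{eq:old}
  R(n) < 4\sqrt{d^3} \epsilon n + 4\sqrt{d^3} \log n + 8\,.
\end{equation}
We can skip this step, because the middle expression in \eqref{eq:sign} already leaves room for sampling.

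\begin{theorem}
\label{thm:size}
Suppose that $\hat{M}_t = \tilde{M}_t$ for $0 \leq t < n$, and that $1 \leq m \leq n$. Under the standard rule,
\[
  R(n) \leq 2 + \sum_{t=1}^{n-1} \frac{1}{\min\{t, m\}} \leq 2 + \log m + \frac{n}{m}\,.
\]
Under either rule, $R(n) \leq 2 + 4\log n + n/m$.
\end{theorem}

\begin{proof}
Consider the standard rule, and multiply out \eqref{eq:expand} again. By symmetry, $\E\tilde{M}_t = \bar{M}_t$. Also by symmetry, the $t(t-1)$ products $\ip{P_r}{P_s}$ with $r \neq s$ have equal weights in $\E\|\tilde{M}_t\|^2$. All weights are nonnegative and sum to $1$, so each of these is at most $1/(t(t-1))$. By \eqref{eq:sign}, the cross terms can again be dropped. The terms $\|P_z\|^2$ have total weight $1/|\cS_t|$ in $\E\|\tilde{M}_t\|^2$, which gives the first inequality. The second follows from $\sum_{t=1}^m (1/t - 1/m) \leq \log m$.

By Lemma~\ref{lem:shift} in Section~\ref{sec:lemma}, the shifted rule adds at most $4\log(n/m)$. \qed
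\end{proof}

For $d \geq 2$ and $m \geq \epsilon^{-2} \log(d^3 n)$, we have $n/m \leq \epsilon^2 n$. So Theorem~\ref{thm:size} implies \eqref{eq:old}, even with $\epsilon^2$ in place of $\epsilon$. If $m > n$, then nothing is ever removed from the reservoir and Theorem~\ref{thm:full} applies instead.

The first bounds in Theorems~\ref{thm:full} and~\ref{thm:size} are attained. Let $K = d = n \geq 2$, let topic $t$ always emit word $t$, let the $t$-th prior select topic $t$, and let $\bar{M}_0 = P_2$. Then the first loss is $2$, all cross terms vanish, and every $\|P_z\|^2$ equals $1$.

\subsection{Noisy Setting with Reservoir Sampling}
\label{sec:noisy}

In the noisy setting, \SL{} replaces $P_z$ by the distribution $Y_z$ obtained by averaging $X_z$ over the six orderings of its words. Let $M_t$ be the average of $Y_z$ over $z \in \cS_t$, and let $M_0 = \bar{M}_0$. We have $\E Y_z = P_z$, $\|Y_z\|^2 \leq 1$, and $\E\ip{Y_r}{Y_s} = \ip{P_r}{P_s}$ for $r \neq s$. So the proof of Theorem~\ref{thm:size} also applies to the predictions $M_t$. For the actual predictions $\hat{M}_t$, it follows that
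\[
  R(n) \leq \sum_{t=1}^n \E\big[\ell_t(\hat{M}_{t-1}) - \ell_t(M_{t-1})\big] + 2 + 4\log n + \frac{n}{m}\,.
\]
By Theorem~\ref{thm:size} itself, the same holds with $\tilde{M}_{t-1}$ in place of $M_{t-1}$, which implies the inequality displayed in Section~6.3 of \cite{yu}. The remaining sum is the cost of decomposing a noisy tensor. Yu et al.\ discuss it by an informal limiting argument and state no theorem about it. We do not bound it here.

\subsection{Technical Lemma}
\label{sec:lemma}

\begin{lemma}
\label{lem:shift}
For $1 \leq m \leq n$, the regret of the reservoir average under the shifted rule exceeds its regret under the standard rule by at most $4\log(n/m)$.
\end{lemma}

\begin{proof}
The two rules agree for $t \leq m$. At time $m + 1$, the shifted rule always removes an index $J$, which is uniform on $[m]$. From then on, it is the standard rule for the stream with $J$ deleted. So for $t > m$, given $J$, its reservoir is a uniform $m$-subset of $[t] \setminus \{J\}$.

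To generate such a subset, draw a uniform $m$-subset of $[t]$ independently of $J$. If it contains $J$, exchange $J$ for a uniformly chosen element of $[t]$ outside the subset. The exchange has probability $m/t$, and it moves each entry of the average by at most $1/m$. By \eqref{eq:squares}, the expected loss at time $t + 1$ grows by at most $4/t$. Finally, $\sum_{t=m+1}^{n-1} 4/t \leq 4\log(n/m)$. \qed
\end{proof}

\section{Conclusions}

The regret theorems for \SL{} follow from the sign of one coefficient and a difference of squares. The sign argument treats the full average, the uniform reservoir average, and the empirical reservoir average alike, and it gives their exact worst-case regret when the vocabulary is unrestricted. A finite-sample analysis of the noisy tensor decomposition is a separate question, which we leave for future work.

\begin{thebibliography}{11}

\bibitem{aw}
Azoury, K.S., Warmuth, M.K.: Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning \textbf{43}(3), 211--246 (2001)

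\bibitem{cbl}
Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)

\bibitem{fichtl}
Fichtl, M., Guzm\'an, C., Mehta, N.A.: Calibeating for general proper losses: A Bregman divergence approach. arXiv:2605.17269 (2026)

\bibitem{fh}
Foster, D.P., Hart, S.: ``Calibeating'': Beating forecasters at their own game. Theoretical Economics \textbf{18}(4), 1441--1474 (2023). arXiv:2209.04892

\bibitem{hk}
Hazan, E., Kale, S.: Better algorithms for benign bandits. Journal of Machine Learning Research \textbf{12}, 1287--1311 (2011)

\bibitem{kmb}
Koolen, W.M., Malek, A., Bartlett, P.L.: Efficient minimax strategies for square loss games. In: Advances in Neural Information Processing Systems 27 (2014)

\bibitem{luo}
Luo, H., Senapati, S., Sharan, V.: Optimal multiclass U-calibration error and beyond. arXiv:2405.19374 (2024)

\bibitem{tw}
Takimoto, E., Warmuth, M.K.: The minimax strategy for Gaussian density estimation. In: Conference on Computational Learning Theory (2000)

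\bibitem{vitter}
Vitter, J.S.: Random sampling with a reservoir. ACM Transactions on Mathematical Software \textbf{11}(1), 37--57 (1985)

\bibitem{welford}
Welford, B.P.: Note on a method for calculating corrected sums of squares and products. Technometrics \textbf{4}(3), 419--420 (1962)

\bibitem{yu}
Yu, T., Kveton, B., Wen, Z., Bui, H., Mengshoel, O.J.: SpectralLeader: Online spectral learning for single topic models. arXiv:1709.07172 (2017)

\end{thebibliography}

\end{document}
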